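# Short Proofs for Minimum Phase Remapping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When processors with little spare memory exchange data, the exchange may have to be spread over several phases. Pınar and Hendrickson introduced the problem of minimizing the number of phases, and gave an NP-completeness theorem and a 3/2 approximation bound. We obtain short proofs by following the units of free memory. First, we show that the decision problem, with the number of phases written in unary, is NP-complete. The whole construction is a set of cycles through one processor. Next, we schedule any feasible request of volume $T$, given $M\ge 1$ units of free memory and permission to forward data, in at most $\lceil 3T/(2M)\rceil+1$ phases. The analysis is a single induction, and it shows that the schedule is within one phase of optimal. The algorithm differs from the original one, which we show can exceed the bound if its unspecified choices are made arbitrarily.

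## 1. INTRODUCTION

A parallel program that rebalances its load must move data between processors. A message in transit occupies memory at both ends, so a nearly full machine cannot send everything at once. It must work in phases, reusing the space released by each phase in the next. Pınar and Hendrickson [4] called the task of minimizing the number of phases the *minimum phase remapping problem*.

In their model there are $P$ processors, and processor $i$ starts with $A_i$ units of free memory. A *request* asks for $T_{ij}$ units of data to go from $i$ to $j$, for $i\ne j$. All these quantities are nonnegative integers. Put

$$S_i=\sum_j T_{ij},\qquad R_i=\sum_j T_{ji},\qquad T=\sum_i S_i,\qquad M=\sum_i A_i .$$

We assume that the request is *feasible*, meaning that $R_i\le A_i+S_i$ for all $i$. We also assume $T\ge1$ and $M\ge 1$, since otherwise nothing needs to move or nothing can.

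In a phase, a processor may send data that it holds at the start of the phase. It may receive at most as much data as it has free memory at that time. A unit may be *parked* on another processor on the way to its destination. We write OPT for the least number of phases in which the request can be completed. The *transfer graph* has one arc $i\to j$ for each unit requested from $i$ to $j$.

Call a unit of free memory a *hole*, and let a *move* exchange the positions of a hole and a unit of data. The memory constraint then reads as follows.

> A phase is a set of moves in which no hole and no unit of data takes part twice.

In particular, a phase has at most $M$ moves. A move within one processor is harmless, and is omitted when the schedule is executed.

In §2 we prove the NP-completeness theorem [4, Theorem 2.1]. The original reduction, from Hamiltonian Circuit, attaches to the input graph a timing chain, a dummy processor and transfers whose volumes depend on the degrees. It then follows the memory through the phases. Our reduction needs none of this. In §3 we prove the bound $\lceil 3T/(2M)\rceil+1$ of [4, Theorem 5.4], together with the sharper bound $\mathrm{OPT}+1$. The original theorem is asserted for a whole family of greedy algorithms, and in that generality it is false. We prove the bound for a different algorithm and give a counterexample to the general assertion. In §4 the continuous bound [4, Theorem 4.3] follows by scaling.

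The closest earlier work is [4] and its journal version [5]. Our statement numbers and comparisons refer to [4] only. From that paper we take parking, the picture of free memory as a travelling token, and the device of choosing the total volume so that no free memory can be wasted. Siegel and Siegel [8] later analyzed and modified the algorithms of Pınar and Hendrickson.

Our other ingredients also have precedents. Reducing a partition problem to the balancing of tours through a depot is familiar from the min-max postman problem of Frederickson, Hecht and Kim [2]. Moving data along paths and cycles, with one extra move per cycle, is standard in star graph routing [1] and in compiling parallel assignments [6]. Shibata [7] gives recent parallel variants with bounded scratch space. Our induction fills some holes' schedules exactly and then removes those holes, much as Walker's alias method [9] fills its table. We know of no earlier proof of the bound $\mathrm{OPT}+1$ for this problem. The only outside results we use are the hardness of 3-Partition and the existence of Euler tours.

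## 2. COMPLEXITY

An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3m}$ and $L$, with $L/4<a_i<L/2$ and $\sum_i a_i=mL$. It asks whether the $a_i$ can be divided into $m$ groups, each with sum $L$. This problem is NP-complete even when the numbers are written in unary [3, Problem SP15]. By doubling $L$ and every $a_i$, we may assume that $a_i\ge2$.

We represent each number by a cycle and each group by a hole.

- Create one processor, the *hub*, with $m$ holes.
- For each $i$, create a directed cycle of $a_i$ unit transfers through the hub and $a_i-1$ new processors. The new processors have no free memory.

Every processor sends as much as it receives. So the request is feasible, and when it is complete all holes are back at the hub.

**THEOREM 2.1.** *It is NP-complete to decide whether a request can be completed in $L$ phases, where $L$ is given in unary. Hardness holds even if all numbers are given in unary, and whether or not parking is allowed.*

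PROOF. The construction takes polynomial time. Suppose that the $m$ groups exist. Assign one hole to each group, and send it backwards around the cycles of that group, one after another. Every move delivers a unit, and the request is complete after $L$ phases.

Conversely, suppose that $L$ phases suffice. They contain at most $mL$ moves, and $mL$ units must be delivered. So each unit moves exactly once, straight to its destination, and each hole moves $L$ times. The holes therefore trace $m$ closed walks of length $L$ from the hub, which together traverse every arc backwards exactly once. A hole that enters a cycle must follow it back to the hub. Thus each walk consists of whole cycles, and the walks divide the $a_i$ into $m$ groups with sum $L$.

For membership in NP, list for each phase and each triple $(i,j,d)$ the number of units with destination $d$ sent from $i$ to $j$. These $LP^3$ numbers can be checked in polynomial time. □

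As in [4], the certificate is the schedule itself. Writing $L$ in unary makes explicit the convention under which that certificate has polynomial size. The volumes may be in binary, and NP-hardness holds however $L$ is written.

## 3. EFFICIENT APPROXIMATION

We begin with a lower bound. Call a weakly connected component of the transfer graph *blocked* if it has an arc but initially has no hole. Let $c$ be the number of blocked components, and put

$$B=\left\lceil\frac{T+c}{M}\right\rceil .$$

By feasibility, a processor in a blocked component that receives data must also send some. So each blocked component has at least two arcs, and $c\le T/2$.

**LEMMA 3.1.** *Every schedule has at least $B$ phases.*

PROOF. The last moves of the requested units account for $T$ moves. A processor in a blocked component can receive nothing until some unit has left the component. The first unit to leave started there and must end there, so that move is not its last. This gives $c$ further moves, and each phase has at most $M$. □

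### 3.1 Parking

To approach this bound, we give each hole a list of work. A *chain* for a hole $h$ is a possibly empty sequence of units $u_1,\dots,u_\ell$ such that $u_1$ is destined for the processor holding $h$, and each $u_{k+1}$ is destined for the processor holding $u_k$. A *ring* is a nonempty cyclic sequence of units, each destined for the processor holding its predecessor.

**LEMMA 3.2.** *The requested units can be partitioned into $c$ rings and one chain for each hole.*

PROOF. Reverse the arcs of the transfer graph. Add a vertex $z$, an arc $z\to i$ for each hole on processor $i$, and $A_i+S_i-R_i\ge0$ arcs $i\to z$. Every vertex now has equal in-degree and out-degree, so every component has an Euler tour. A blocked component receives no arc from $z$ and hence sends none to $z$. Its tour is a ring. All other arcs lie in the component of $z$, whose tour splits at the visits to $z$ into one chain for each hole. □

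The definition of a chain says nothing about where its last unit is, so that unit may be parked anywhere. Consequently, each of the following moves preserves a partition into chains and rings.

- **Fetch.** A hole with a nonempty chain $u_1,\dots,u_\ell$ changes places with $u_1$. That unit is delivered and is dropped from the chain.
- **Open.** A hole with an empty chain changes places with the unit $u_\ell$ of a ring $u_1,\dots,u_\ell$. The ring becomes its chain $u_1,\dots,u_\ell$.
- **Cut at $r$.** A hole with an empty chain changes places with the unit $u_r$ of another hole's chain $u_1,\dots,u_\ell$, where $1\le r<\ell$. It takes $u_{r+1},\dots,u_\ell$ as its chain, and the other hole keeps $u_1,\dots,u_r$.

Define the *work* to be the number of units in chains and rings, plus the number of rings. Initially the work is $T+c$. Fetching or opening lowers it by one, and cutting leaves it unchanged.

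### 3.2 An Approximation Algorithm

We number the phases backwards, so that $r$ phases remain after phase $r$. A chain is cut only if it is too long for the time remaining, and then it is cut to fit exactly.

**ALGORITHM 3.1.** *Start from the partition of Lemma 3.2. For $r=B,B-1,\dots,0$, choose the moves of phase $r$ as follows.*

- *Every hole with a nonempty chain fetches.*
- *If $r\ge1$, the holes that did not fetch then take turns. Each opens a ring if one exists. Failing that, it cuts at $r$ some chain with more than $r$ units. Failing that, it rests.*

These moves form a legal phase. Each hole moves at most once. So does each unit: a fetched unit is dropped, while a parked unit becomes the last of a chain, where no opening or cut moves it.

**LEMMA 3.3.** *If there are $m$ holes and the work before phase $r$ is at most $mr$, then phases $r,\dots,0$ deliver every unit.*

PROOF. We use induction on $r$. If $r=0$, there is nothing to deliver. Let $r\ge1$ and perform phase $r$.

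If some hole rests, then no ring remains and every chain has at most $r$ units. The remaining $r$ phases finish the request by fetching alone.

Otherwise all $m$ holes move. Suppose that $k$ of the moves are cuts. They leave $k$ distinct holes with chains of exactly $r$ units. These holes fetch in each of the remaining $r$ phases, their chains are never cut again, and they finish on time. Set them and their $kr$ units aside. Each of the other $m-k$ moves lowered the work by one, so the work left for the remaining $m-k$ holes is at most

$$mr-(m-k)-kr=(m-k)(r-1).$$

The induction hypothesis applies. □

**THEOREM 3.4.** *For every feasible request with $M\ge1$, and with parking allowed, Algorithm 3.1 completes the request in at most*

$$B+1\ \le\ \min\left\{\mathrm{OPT}+1,\ \left\lceil\frac{3T}{2M}\right\rceil+1\right\}$$

*phases.*

PROOF. The initial work is $T+c\le MB$, so Lemma 3.3 applies. The two inequalities follow from Lemma 3.1 and from $c\le T/2$. □

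This also gives a ratio of $3/2$ with no additive term. If $R_i\le A_i$ for all $i$, send everything in one phase. Otherwise $\mathrm{OPT}\ge2$, and so $\mathrm{OPT}+1\le\frac32\mathrm{OPT}$. The algorithm runs in time polynomial in $P+T+M$. By Theorem 2.1, no algorithm with such a running time always attains OPT, unless $\mathsf{P}=\mathsf{NP}$.

For large volumes, the bound $\lceil 3T/(2M)\rceil+1$ can be reached without handling units individually. In Lemma 3.2, replace the Euler tours by simple cycles, repeatedly removing as many copies of one cycle as possible. Only $O(P^2)$ distinct cycles arise. There are at most $T/2$ rings, so Lemma 3.3 applies if we start at $r=\lceil 3T/(2M)\rceil$.

In this variant every nonempty chain is a segment of one of the cycles, with its last unit possibly relocated. The number of kinds of chain is therefore polynomial in $P$. Perform identical moves in batches, cutting the longest chains first. Each batch of openings or cuts exhausts a kind of ring, a kind of chain, or the waiting holes on one processor, and none of these reappears during the phase. So the number of arithmetic operations needed to plan a phase is polynomial in $P$. We do not claim the bound $\mathrm{OPT}+1$ for this variant.

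Finally, we show why some control over parking is needed. Algorithm 5.1 of [4] requires processors to receive and to park as much as possible, and its bound is asserted however the remaining choices are made. Let two processors with no free memory exchange $K$ units in each direction, and let a third processor have two holes. The rules permit us to park one unit from each of the first two processors, deliver those two units in the next phase, and repeat. This takes $2K$ phases, which exceeds

$$\left\lceil \frac{3T}{2M}\right\rceil+1=\left\lceil \frac{3K}{2}\right\rceil+1$$

for every $K\ge4$. Algorithm 3.1 takes at most $K+2$ phases. The step that fails is in [4, Lemma 5.3], which pairs each parked unit with a direct transfer. In this run there are no direct transfers.

## 4. CONTINUOUS RELAXATION

In the continuous version of the problem, a phase may transfer fractional amounts of data. Its bound now needs no separate construction.

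**COROLLARY 4.1.** *With fractional transfers and parking allowed, every feasible request with $M\ge1$ can be completed in at most $\lceil T/M\rceil+2$ phases.*

PROOF. Divide each unit of data and of memory into $K=\max(c,1)$ equal pieces. This multiplies $T$ and $M$ by $K$ and leaves $c$ unchanged. By Theorem 3.4, the number of phases is at most

$$\left\lceil\frac{KT+c}{KM}\right\rceil+1\le\left\lceil\frac{T+1}{M}\right\rceil+1\le\left\lceil\frac TM\right\rceil+2. \qquad\square$$

## 5. CONCLUSION

Minimum phase remapping asks us to share moves evenly among the holes. When no move can be spared, cycles through a hub must be assigned whole, and the problem contains 3-Partition. With parking and one extra phase, chains can be cut to fit. For every feasible request with some free memory, the optimum with parking is therefore $\lceil (T+c)/M\rceil$ or one more, and it is NP-hard to decide which.
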